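# Random-projection ensembles are polynomial classifiers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the smallest test error that can be achieved by adding up the outputs of $B$ base classifiers, each of which sees a random $d$-dimensional projection of a $p$-dimensional standard Gaussian feature vector. The base classifiers are arbitrary measurable functions and may be weighted and trained jointly. No assumption is made on the regression function, and $d$ may be nearly as large as $p$. If $B$ lies between $(p/d)^k$ and $(p/d)^{k+1}$, by a polylogarithmic margin, then the smallest error is asymptotically that of the best polynomial rule of degree $k$ in the features and their squared norm. An unweighted majority vote attains it. Selecting the projections from $N$ candidates can at most have the effect of replacing $d$ by $d+\log N$. One consequence is that sufficient dimension reduction is neither necessary nor sufficient for an ensemble of polynomial size to approach the Bayes risk.

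## 1. Introduction

A popular way to classify high-dimensional data is to project them at random into a space of lower dimension, classify there, and aggregate over many projections. In the method of Cannings and Samworth (2017), one projection is kept from each of $B_1$ groups of $B_2$ candidates, an arbitrary base classifier is applied after each retained projection, and the proportion of votes for class 1 is compared with a threshold. Weighting, boosting and sequential choice of the projections have all been proposed as refinements; see Cannings (2019) for a review.

The existing theory does not say what aggregation can achieve. Cannings and Samworth (2017, Theorem 2) bound the excess risk of the ensemble by a multiple of that of one member. In high dimensions, however, a typical projection carries almost no information (Diaconis and Freedman, 1984), and the method is of interest precisely when the ensemble is much better than its members. Lopes (2020) studies convergence to the infinite ensemble for a fixed problem. Durrant and Kabán (2015) and Niyazi et al. (2020) analyse ensembles of linear discriminants, and Reeve and Kabán (2021) give risk bounds under a compressibility condition. These results leave open which decision boundaries can be reached with a given number of projections of a given dimension, and how far the answer depends on the base classifier, the weights or the selection step.

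In this paper we answer these questions for Gaussian features and arbitrary labels. An ensemble of $B$ projections from $\mathbb R^p$ to $\mathbb R^d$ has the same classification power as a polynomial in $(x,|x|^2)$ of degree
$$
k=\Big\lfloor \frac{\log B}{\log (p/d)}\Big\rfloor ,
$$
provided that the ratio stays away from the integers. No choice of base classifier or weights improves on this, even if $d=p^{0.99}$ and the distribution of the data is known. The squared norm counts as a variable of degree one, so spheres are as cheap as hyperplanes, while general quadrics are not.

The closest earlier result concerns regression. Ghorbani et al. (2021) showed that, under squared loss, a linear combination of between $p^k$ and $p^{k+1}$ random scalar features with a common activation function performs like a polynomial of degree $k$; see also Mei et al. (2022) and Yehudai and Shamir (2019). Malach et al. (2020) relate the selection of such features to the same model. A lower bound for squared loss does not bound the misclassification error: the sign of $x_1$ is at positive distance from the polynomials of any given degree, yet a linear rule classifies it perfectly. Kamath et al. (2020) discuss why lower bounds for zero–one loss are much harder to obtain. Wen et al. (2025) characterise the test error of regularised empirical risk minimisation on random features when their number is of order $p^2$. Our lower bound holds for zero–one loss at every polynomial scale, simultaneously for all methods of training. Each member of the ensemble is an unrestricted function of $d$ variables, and need not even have a finite mean.

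The proof has three main ingredients. The first is an anticoncentration inequality for sums of arbitrary functions of nearly orthogonal projections. The second is a restricted isometry property for tensor powers of random subspaces, with the right dependence on $d$. The third shows that, after conditioning on a few members of the ensemble, its score is a polynomial plus noise that is asymptotically independent of both that polynomial and the label.

Section 2 describes the setting and Section 3 states the main results. Section 4 gives consequences, and Section 5 discusses limitations and extensions. Proofs are in the Appendix. We write $|\cdot|$ for the Euclidean norm and $\gamma_p$ for the standard Gaussian measure on $\mathbb R^p$. Limits are taken as $p\to\infty$.

## 2. A generic additive ensemble

Let $(X,Y)$ take values in $\mathbb R^p\times\{0,1\}$. The test error of a classifier $C$ is $R(C):=\mathbb P\{C(X)\ne Y\}$, computed with $C$ held fixed. We make one distributional assumption.

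*Assumption 1.* There are functions $w_0,w_1$ with $\mathbb P(X\in dx,\,Y=y)=w_y(x)\,\gamma_p(dx)$ for $y=0,1$, and they are uniformly integrable as $p$ varies.

This holds whenever $X\sim\gamma_p$, with no restriction on the regression function or on how it changes with $p$. It also holds for mixtures of the distributions $N_p(\mu,I)$ with $|\mu|$ bounded.

A *pool* consists of $N$ independent projections drawn from Haar measure on $\{A\in\mathbb R^{d\times p}:AA^T=I\}$. For $1\le B\le N$, let $\mathcal C_{B,N}$ be the set of all classifiers
$$
C(x)=\mathbb 1\Big\{\sum_{b=1}^B f_b(A_bx)\ge0\Big\},
$$
where $A_1,\dots,A_B$ are distinct members of the pool and $f_1,\dots,f_B:\mathbb R^d\to\mathbb R$ are Borel measurable. The quantities $d$, $B$ and $N$ may depend on $p$. Gaussian projection matrices give the same class, since only the row spaces matter.

With $B=B_1$ and $N=B_1B_2$, this class contains the classifier of Cannings and Samworth (2017) for every base classifier, training sample, error estimator and voting threshold. It also contains weighted votes, averages of estimated probabilities, linear stacking and boosting.

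Let $\mathcal Q_k$ be the space of polynomials of degree at most $k$ in the $p+1$ variables $x_1,\dots,x_p,|x|^2$, and set
$$
R_k:=\inf_{Q\in\mathcal Q_k}R(\mathbb 1\{Q\ge0\}).
$$
Thus $R_0$ is the error of the better constant rule, and $R_1$ is the best error among rules whose boundary is a hyperplane or a sphere.

## 3. The best possible test error

Our main result is the following lower bound.

**Theorem 1.** *Assume assumption 1, fix an integer $k\ge0$, and suppose that*
$$
B\le\Big(\frac{p}{d+\log N}\Big)^{k+1}(\log p)^{-(6k+5)} .
$$
*Then for each $\epsilon>0$, with probability tending to one, every $C\in\mathcal C_{B,N}$ satisfies $R(C)\ge R_k-\epsilon$.*

The probability refers only to the pool. The projections and the functions $f_b$ may be chosen after seeing it, and with full knowledge of $w_0$ and $w_1$. The bound is attained without weights or selection.

**Theorem 2.** *Assume assumption 1, fix $k\ge0$, and suppose that $d=o(p)$ and $B\ge(p/d)^k(\log p)^{6k+5}$. Let $A_1,\dots,A_B$ be the first $B$ members of the pool. Then there are base classifiers, the $b$th of which thresholds a polynomial of degree at most $k$ in $(A_bx,|A_bx|^2)$, whose simple majority vote has test error $R_k+o_P(1)$.*

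The next statement is immediate from the two theorems.

**Corollary 1.** *Assume assumption 1. Let $d=p^{\delta+o(1)}$, $B=p^{\beta+o(1)}$ and $\log N\le p^{\delta+o(1)}$, where $0\le\delta<1$ and $\beta/(1-\delta)$ is not an integer. Then, in probability,*
$$
\inf_{C\in\mathcal C_{B,N}}R(C)-R_{\lfloor\beta/(1-\delta)\rfloor}\to0 .
$$

The base classifiers in Theorem 2 are constructed from the distribution of $(X,Y)$, but the same error can be reached from training data. The proof shows that it is also attained by thresholding a sum of polynomials of the stated form. Such sums lie in a vector space of dimension at most $B(d+2)^k$. By the Vapnik–Chervonenkis inequality (Devroye et al., 1996, Chapters 12 and 13), minimising the training error over this space gives test error at most $R_k+o_P(1)$ once the sample size is of larger order than $B(d+2)^k$.

## 4. Consequences

### 4.1. Sufficient dimension reduction

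Suppose that $w_y(x)=\bar w_y(A^*x)$, where $A^*$ has $s$ orthonormal rows and neither $s$ nor $\bar w_0,\bar w_1$ depends on $p$. Let $\bar R_k$ be the smallest error of a rule that thresholds a polynomial of degree at most $k$ in $A^*x$.

**Corollary 2.** *In this setting $R_k\to\bar R_k$. Ensembles with $B\le p^{1/c}$ and $d+\log N\le p^{1-c}$, for some $c>0$, can approach the Bayes risk if and only if some polynomial threshold rule in $A^*x$ is a Bayes classifier.*

For example, let $X\sim\gamma_p$ and $Y=\mathbb 1\{X_1>0,X_2>0\}$. A polynomial in $(x_1,x_2)$ that changes sign across the positive $x_1$-axis contains $x_2$ as a factor to an odd power, so it changes sign across the negative axis too. Hence none of these ensembles is consistent, although the label depends on only two coordinates.

In Model 1 of Cannings and Samworth (2017), with equal priors, the classes are Gaussian mixtures centred at $\pm(2,-2,0,\dots,0)$ and $\pm(2,2,0,\dots,0)$. The Bayes classifier is $\mathbb 1\{x_1x_2\ge0\}$, so $\bar R_2$ is the Bayes risk of about $4.45\%$. An affine rule cannot assign $\pm(x_1,x_2)$ to one class and $\pm(x_1,-x_2)$ to the other, so $\bar R_1\ge1/4$ by symmetry. For pools of polynomial size, and up to logarithmic factors, $(p/d)^2$ projections are therefore needed to bring the error below $25\%$, and they suffice to reach the Bayes risk.

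### 4.2. Boundaries that involve every feature

Let the classes be $N_p(0,I)$ and $N_p(0,(1+p^{-1/2})I)$. Assumption 1 holds and the Bayes boundary is a sphere, which no proper projection preserves. Nevertheless, about $p/d$ projections suffice to approach the Bayes risk. This suggests an explanation for the success of the method in Model 3 of Cannings and Samworth (2017), where the classes also differ in scale, although that model does not itself satisfy assumption 1.

In contrast, let $p$ be even and $X\sim\gamma_p$, and let $Y$ indicate whether $\sum_{i\le p/2}X_i^2$ exceeds $\sum_{i>p/2}X_i^2$. Then $R_2=0$. After standardisation, the difference of the two sums, their total and any linear function of $X$ are asymptotically independent normal variables, so $R_1\to1/2$. The best ensemble passes from random guessing to perfect classification when $B$ is about $(p/d)^2$.

### 4.3. Choice of $d$, $B_1$ and $B_2$

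Theorem 1 with $B=1$ and $k=0$ shows that even the best projection in the pool is no better than a constant rule, unless $d+\log N$ is nearly of order $p$. Below that level, all the benefit of the method comes from aggregation.

By Corollary 1, taking $B_2$ as large as $e^d$, or as large as any power of $p$, does not change the best achievable error. Selection may still help a particular base classifier to approach that error. Increasing $d$ is much more effective: a boundary of degree $k$ needs about $B_1d=p^k/d^{k-1}$ projected coordinates in total, which decreases with $d$ for $k\ge2$.

## 5. Discussion and extensions

We have described the best classifier that the ensemble architecture can represent. We do not claim that standard base classifiers, trained separately on their own projections, attain this limit. Identifying which of them do is a natural next question.

The lower bound uses the additive form of the aggregation in an essential way, since $\lceil p/d\rceil$ projections determine $x$ and an unrestricted second-stage classifier could recover the Bayes rule from them. It also uses the Gaussian reference measure, and we do not know how far assumption 1 can be relaxed. Finally, the two theorems do not meet when $B$ is close to an integer power of $p/d$, and they need not meet when $\log N$ is much larger than $d$.

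## 6. Appendix

### 6.1. Preliminaries

From now on $X$ is standard Gaussian on a Euclidean space $E$ of dimension between $p/2$ and $p$, and $\|\cdot\|_a$ is the $L^a$ norm, with $\|\cdot\|=\|\cdot\|_2$. For operators, $\|\cdot\|$ is the operator norm. Constants implied by $\lesssim$ and $O(\cdot)$ may depend on degrees and other fixed parameters, but not on $p$, $d$, $B$ or $N$. We put $\tau(t):=\max\{-1,\min(t,1)\}$ and $H(t):=\int_0^1\mathbb 1\{t+v\ge0\}\,dv$.

We write $g^{\le D}$ and $g^{>D}$ for parts of the Hermite expansion of $g$, and say that $g$ has *rank* $r$ if $g^{<r}=0$. The noise operator $U_\theta$ multiplies the part of degree $j$ by $\theta^j$. We use the following standard facts (Janson, 1997).

- Hypercontractivity gives $\|U_\theta g\|_b\le\|g\|_a$ when $1<a\le b$ and $\theta^2\le(a-1)/(b-1)$. In particular, the $L^a$ norms of polynomials of bounded degree are equivalent.
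- If standard Gaussian vectors $G,G'$ are jointly Gaussian, with cross-covariance of norm at most $\theta$, then $\mathbb E\{g(G)\mid G'\}$ obeys the same bound. Its $L^2$ norm is at most $\theta^r\|g\|$ if $g$ has rank $r$.
- The *energy* $\mathbb E|\nabla g|^2$ bounds both $D\|g^{>D}\|^2$ and $\|g-U_\theta g\|^2/(1-\theta)$.

For non-zero polynomials of degree at most $D$, Carbery and Wright (2001) proved that
$$
\mathbb P(|Q|\le t\|Q\|)\lesssim t^{1/D}.\tag{1}
$$

Let $\mathcal P_j(E)$ be the homogeneous polynomials of degree $j$, with the inner product in which monomials are orthogonal and $\|x^\alpha\|^2=\alpha!$. This norm is always used for elements of $\mathcal P_j(E)$. It is $\sqrt{j!}$ times the Euclidean norm of the symmetric coefficient tensor, and $\|PP'\|\lesssim\|P\|\|P'\|$. The map $P\mapsto{:}P{:}=e^{-\Delta/2}P$ is an isometry onto the Hermite polynomials of degree $j$. For an orthogonal projection $\Pi$, we have $\mathbb E({:}P{:}\mid\Pi X)={:}P\circ\Pi{:}$.

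Multiplication by $P$ is adjoint to $P(\partial)$. Hence $\|\Delta P\|\lesssim d^{1/2}\|P\|$ if $P$ depends on $d$ variables. Let $h$ be the orthogonal projection onto the harmonic polynomials. As the class label plays no further role, we use $Y$ for such polynomials. There is an orthogonal decomposition (Axler et al., 2001, Chapter 5)
$$
P=\sum_{0\le l\le j/2}c_l^{-1}|x|^{2l}\,h\Delta^lP,\qquad \big\||x|^{2l}Y\big\|^2=c_l\|Y\|^2,\tag{2}
$$
where $\deg Y=j-2l$ and $c_l=\prod_{i=1}^l2i(\dim E+2\deg Y+2i-2)\asymp p^l$.

By (2), $\mathcal Q_k(E)$ is spanned by the polynomials $|x|^{2l}Y$ with $l+\deg Y\le k$. This span is preserved by $\Delta$, so it is the orthogonal sum of the corresponding spaces $\{{:}|x|^{2l}Y{:}\}$. Finally, if $\Pi$ has rank $d'$, the product bound gives
$$
\big\||x|^{2l}Y-|x-\Pi x|^{2l}Y\big\|\lesssim(d'/p)^{1/2}p^{l/2}\|Y\|.\tag{3}
$$

### 6.2. Proofs of the main results

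*Proof of Theorem 1.* Set
$$
r:=2k+2,\qquad\nu:=(d+\log N)\log^2p,\qquad\rho_0:=(\nu/p)^{1/2},\qquad\rho:=\rho_0\log p .
$$
The hypothesis implies that $B\rho^r\to0$.

A *system* consists of a space $E$, at most $N$ subspaces $E_b$ of dimension $d$, and a measurable function $w:E\to[-1,1]$. Let $\Pi_b$ project onto $E_b$, and let $\Pi_T$ project onto $E_T:=\sum_{b\in T}E_b$. Write $w=\sum_n{:}w_{[n]}{:}$ with $w_{[n]}\in\mathcal P_n(E)$, and put
$$
\operatorname{opt}(w):=\sup_{Q\in\mathcal Q_k(E)}\mathbb E[w\mathbb 1\{Q\ge0\}].
$$
The system is *generic of order $J$* if the following hold whenever $j,n,D,|T|\le J$, $D'<D$ and $|I|\le B$.

- **(G1)** $\|\Pi_b\Pi_{b'}\|\le\rho$ for $b\ne b'$.
- **(G2)** If $P_b\in\mathcal P_j(E_b)$ and $\sum_{b\in I}\|P_b\|^2=1$, then $\|h\sum_{b\in I}P_b\|\le1+|I|^{1/2}\rho^j$. For $j>k$, this norm is at least $1/2$.
- **(G3)** $\|(hP)(\partial)w_{[n]}\|\le\rho^j\|P\|$ for $j\ge1$ and $P\in\mathcal P_j(E_b)$.
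- **(G4)** $\|w^{\le D}-\mathbb E(w^{\le D}\mid X-\Pi_TX)\|\le\rho$. Moreover, the projection of $w^{>D}$ onto the functions of degree at most $D'$ in $x-\Pi_Tx$, with arbitrary dependence on $\Pi_Tx$, has squared norm at most $\rho^{D-D'}$.

We need three propositions, which are proved in Section 6.3.

**Proposition 1.** *There is a sequence $J_p\to\infty$, with $J_p\le\log p$, such that the following holds for large $p$. For any fixed $E$ and $w$, independent uniformly distributed subspaces form a system that is generic of order $J_p$ with probability at least $1-e^{-\nu/8}$.*

From now on, generic means generic of order $J_p$. Sums over $b$ involve at most $B$ subspaces, and a function with subscript $b$ depends only on $\Pi_bx$. For such a function, let
$$
\mathcal D(f_b):=\inf_{\deg q_b<r}\mathbb E\,\tau(f_b-q_b)^2 .
$$

**Proposition 2.** *Along any sequence of systems satisfying (G1), if $\sum_b\mathcal D(f_b)=L$ for a fixed $L>0$, then*
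$$
\limsup\mathbb P\Big(\Big|\sum_bf_b\Big|\le1\Big)\le C_rL^{-2^{-r-1}} .
$$

**Proposition 3.** *For all $K,\epsilon>0$ there are $\eta>0$ and $p_0$ with the following property. In a generic system with $p\ge p_0$, let $F=Q_0+\sum_bg_b$ and $M=\sum_b\chi_b$, where $\deg Q_0\le k$ and the $\chi_b$ are indicator functions. Put $\sigma_b:=\mathbb E(g_b^2+\chi_b)$. If $\|F\|^2\le K$, $\sum_b\sigma_b\le K$ and $\max_b\sigma_b\le\eta$, then*
$$
\mathbb E\big[\{wH(F)-\operatorname{opt}(w)\}\mathbb 1\{M=0\}\big]\le\epsilon .
$$

With $w=w_1-w_0$ we have $R(C)=\mathbb Ew_1-\mathbb E(wC)$. By uniform integrability we may truncate and rescale $w$, and so assume that $|w|\le1$. We construct events $\Omega_p$, of probability tending to one, such that for any sequence of pools in $\Omega_p$ and any scores $F=\sum_{b=1}^Bf_b$,
$$
\limsup\big(\mathbb E[w\mathbb 1\{F\ge0\}]-\operatorname{opt}(w)\big)\le0.\tag{4}
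$$
This implies the theorem.

*Step 1: restricted systems.* Let $E_b$ be the row spaces of the members of the pool. Conditioning on $\Pi_TX=a$ produces a system $\mathcal S(T,a)$ with space $E_T^\perp$, subspaces $(I-\Pi_T)E_b$ for $b\notin T$, and function $w_a:=w(a+\cdot)$. A function of $\Pi_bx$ becomes a function of the projection onto the $b$th new subspace. Given $(E_b)_{b\in T}$, the new subspaces are independent and uniformly distributed.

Let $\Omega_p$ be the event that, for every set $T$ of at most $J_p$ members of the pool, the set of $a$ for which $\mathcal S(T,a)$ is not generic has Gaussian measure at most $e^{-\nu/16}$. By Proposition 1, Fubini's theorem and Markov's inequality, $\Omega_p$ fails with probability at most $(N+1)^{J_p}e^{-\nu/16}\to0$. Taking $T$ to be empty shows that the original system is generic on $\Omega_p$.

Fix $\epsilon\in(0,1)$ and put $\omega:=\operatorname{opt}(w)+\epsilon$. Call $(T,a)$ *good* if $\mathcal S(T,a)$ is generic and $\operatorname{opt}(w_a)\le\omega$. We claim that on $\Omega_p$, for all fixed positive integers $n$ and $c$,
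$$
\max_{|T|\le n}\mathbb P\{(T,\Pi_TX)\text{ is not good}\}=O(\rho^c).\tag{5}
$$
Since $e^{-\nu/16}=O(\rho^c)$, only the second requirement needs attention.

Let $\bar w:=\mathbb E(w\mid X-\Pi_TX)$. By (3), each $Q\in\mathcal Q_k(E_T^\perp)$ is within $O(\rho\|Q\|)$ of a member of $\mathcal Q_k(\mathbb R^p)$. So (1) gives $\operatorname{opt}(\bar w)\le\operatorname{opt}(w)+o(1)$. By (1) again, $\mathbb 1\{Q\ge0\}$ is uniformly close in $L^2$ to $H(tQ/\|Q\|)$ for large $t$, and the latter has energy at most $2kt^2$. Hence there is $D'=D'(k,\epsilon)$ with
$$
\operatorname{opt}(w_a)\le\operatorname{opt}(\bar w)+\epsilon/4+\|(w_a-\bar w)^{\le D'}\| .
$$
Split $w$ as $w^{\le D}+w^{>D}$ with $D=D'+c$, and apply (G4). The squared contribution of $w^{>D}$ to the last norm has mean $O(\rho^c)$ over $a$. That of $w^{\le D}$ is bounded by a non-negative polynomial in $a$ of degree at most $2D$ and mean at most $\rho^2$, so its $c$th moment is $O(\rho^{2c})$. Markov's inequality proves (5).

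From now on $T$ ranges over subsets of the $B$ chosen members. Let $\mathcal B_n$ be the event that $(T,\Pi_TX)$ is not good for some $T$ with $|T|\le n$. Since $B\le\rho^{-r}$ for large $p$, (5) gives $\mathbb P(\mathcal B_n)=O(\rho^c)$ for every $c$.

*Step 2: choice of scale.* Fix a large $L$. For $t'\ge t>0$,
$$
\mathcal D(tf)\le\mathcal D(t'f)\le(t'/t)^2\mathcal D(tf).
$$
Thus $t\mapsto\sum_b\mathcal D(tf_b)$ is continuous and non-decreasing, and it tends to zero as $t\downarrow0$. If it takes the value $L$, rescale $F$ accordingly. Otherwise it stays below $L$, and we rescale so that $\mathbb P(-1<F<0)\le1/p$. Neither operation changes the classifier.

Now $H(F)$ and $\mathbb 1\{F\ge0\}$ differ only when $-1<F<0$. By Proposition 2, and since $L$ and $\epsilon$ are arbitrary, (4) will follow if we show that
$$
\limsup\mathbb E\{wH(F)-\omega\}\le0\quad\text{whenever}\quad\sum_b\mathcal D(f_b)\le L.\tag{6}
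$$

*Step 3: conditioning on large residuals.* Write $f_b=q_b+e_b$ with $\deg q_b<r$ and $\sum_b\mathbb E\tau(e_b)^2\le L+1$. Let $\chi_b:=\mathbb 1\{|e_b|>1\}$, and define
$$
\chi_T:=\prod_{b\in T}\chi_b,\qquad M_T:=\sum_{b\notin T}\chi_b,\qquad F_T:=\sum_{b\in T}f_b+\sum_{b\notin T}\{q_b+\tau(e_b)\}.
$$
The events $\{\chi_T=1,M_T=0\}$ partition the sample space, and $F=F_T$ on each of them. Since $\mathbb E\sum_b\chi_b\le L+1$ and $|wH-\omega|\le3$,
$$
\mathbb E\{wH(F)-\omega\}\le\sum_{|T|\le n}\mathbb E(\chi_T\psi_T)+\frac{3(L+1)}n,\tag{7}
$$
where $\psi_T:=\mathbb E[\{wH(F_T)-\omega\}\mathbb 1\{M_T=0\}\mid\Pi_TX]$.

Put $K_T:=\sum_{b\notin T}\mathbb E\{\tau(e_b)^2\mid\Pi_TX\}$. As $\chi_b\le\tau(e_b)^2$, Lemma 2(c) below gives, for large $p$,
$$
\sum_{|T|\le n}\mathbb E\{\chi_T(1+K_T)\}\le C_{n,L}.\tag{8}
$$
In Step 4 we show that for all $n,K,\epsilon_1$ there is $n'\ge n$ such that, for large $p$ and $|T|\le n$,
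$$
\psi_T\le\epsilon_1+3\,\mathbb P(\mathcal B_{n'}\mid\Pi_TX)\quad\text{on }\{K_T\le K\}.\tag{9}
$$
By (8) and (9), the sum in (7) is at most
$$
C_{n,L}(\epsilon_1+3/K)+3(B+1)^n\,\mathbb P(\mathcal B_{n'}).
$$
The last term tends to zero. Letting $\epsilon_1\to0$, $K\to\infty$ and then $n\to\infty$ proves (6).

*Step 4: conditioning on influential members.* Fix $(T,a)$ with $K_T\le K$. If the pair is not good, (9) is trivial. Otherwise we work in the generic system $\mathcal S(T,a)$, to which all norms and expansions in this step refer.

Write $F_T=Q+Z$, where $Z:=\sum_{b\notin T}\tau(e_b)^{\ge r}$. Then $Q$ is a constant plus a sum of polynomials $q_b'$ of degree less than $r$. By (G1), $\|Z\|^2\le(1+B\rho^r)K\le2K$. For a large constant $t$, put
$$
\lambda:=\min(1,t/\|Q\|),\qquad F^\circ:=\lambda F_T .
$$
If $\lambda<1$, then $H(F^\circ)$ and $H(F_T)$ differ only when $|F^\circ|\le1$. By (1), this has probability at most
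$$
\mathbb P(|Z|>t^{1/2})+\mathbb P(|\lambda Q|\le1+t^{1/2})\le2K/t+O(t^{-1/(2r)}).
$$
Fix $t$ so large that replacing $F_T$ by $F^\circ$ changes $\psi_T$ by at most $\epsilon_1/3$.

We have $\|F^\circ\|\le t+(2K)^{1/2}$. The lower bound in (G2), applied in each degree, gives $\sum_b\|(\lambda q_b')^{>k}\|^2\le4t^2$. Consequently
$$
F^\circ=Q_0+\sum_{b\notin T}g_b,\qquad g_b=\lambda\tau(e_b)+\tilde q_b,
$$
where $\deg Q_0\le k$, $\deg\tilde q_b<r$, and the numbers $s_b:=\|\tau(e_b)\|^2+\|\tilde q_b\|^2$ have sum at most $K'=K'(K,t)$. By hypercontractivity, $z_b:=g_b^2+\chi_b$ satisfies $\mathbb Ez_b+\mathbb Ez_b^2\lesssim s_b$.

For $\delta>0$, let $T':=\{b:s_b>\delta\}$, which has at most $K'/\delta$ elements. Condition further on $\Pi_{T\cup T'}X$, and for $b\notin T\cup T'$ let $\sigma_b$ be the conditional mean of $z_b$. By (G1), the relevant cross-covariance has norm at most $2\rho|T'|^{1/2}$, which tends to zero. So for large $p$,
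$$
\mathbb E\sigma_b^4\le\|z_b\|^4\lesssim s_b^2,\qquad\text{and hence}\qquad\mathbb E\sum_b\sigma_b^4\lesssim\delta .
$$
Outside an event of probability $O(\delta^{1/2}+1/K'')$, we therefore have $\max_b\sigma_b\le\delta^{1/8}$, while $\sum_b\sigma_b$ and the conditional second moment of $F^\circ$ are at most $K''$. The implied constant does not depend on $\delta$ or $K''$.

Choose $K''$ large and then $\delta$ small, so that this event has probability at most $\epsilon_1/9$ and Proposition 3 applies with tolerance $\epsilon_1/3$. Off this event, and when $(T\cup T',\Pi_{T\cup T'}X)$ is good, we obtain
$$
\mathbb E\big[\{wH(F^\circ)-\omega\}\mathbb 1\{M_{T\cup T'}=0\}\mid\Pi_{T\cup T'}X\big]\le\epsilon_1/3 .
$$
Multiplying by $\prod_{b\in T'}(1-\chi_b)$ and integrating proves (9), with $n'=n+\lceil K'/\delta\rceil$. $\square$

The next lemma is used for both Theorem 2 and Proposition 1.

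**Lemma 1.** *Let $\Pi$ be a uniformly distributed orthogonal projection of rank $d'\ge1$, and let $v\ge d'$. Let $P$ be a fixed homogeneous polynomial of degree $j$, with coefficients in a Hilbert space. With probability at least $1-e^{-v}$, we have $\|P\circ\Pi\|\lesssim(v/p)^{j/2}\|P\|$ if $P$ is harmonic, and $\|P\circ\Pi\|\lesssim(v/p)^{j/4}\|P\|$ in general.*

*Proof of Theorem 2.* The case $k=0$ is trivial. Otherwise choose $Q\in\mathcal Q_k$ with $\|Q\|=1$ and $R(\mathbb 1\{Q\ge0\})\le R_k+1/p$. Write $Q=\sum_{l+j\le k}{:}|x|^{2l}Y_{lj}{:}$, with $Y_{lj}$ harmonic of degree $j$.

Let $\Pi$ be uniformly distributed of rank $d$. The self-adjoint operator $P\mapsto\mathbb E(P\circ\Pi)$ commutes with rotations. The components in (2) are inequivalent irreducible representations, so it acts on the $(l,j)$ component as a scalar $\kappa_{lj}$. Applying (2) in $\mathbb R^p$ and in the range of $\Pi$ gives
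$$
\kappa_{lj}=\frac{\mathbb E\||\Pi x|^{2l}\,Y\circ\Pi\|^2}{\||x|^{2l}Y\|^2}\gtrsim\Big(\frac dp\Big)^l\kappa_{0j}.
$$
By (2), $\|hP\|^2\ge\{1-O(d/p)\}\|P\|^2$ for polynomials on the range of $\Pi$. Taking traces therefore gives $\kappa_{0j}\gtrsim\dim\mathcal P_j(\mathbb R^d)/\dim\mathcal P_j(\mathbb R^p)\gtrsim(d/p)^j$. Define
$$
f_\Pi:=\sum_{l+j\le k}\kappa_{lj}^{-1}\,{:}|\Pi x|^{2l}\,Y_{lj}\circ\Pi{:}\,.
$$
This is a polynomial of degree at most $k$ in $(\Pi x,|\Pi x|^2)$, and its mean over $\Pi$ is $Q$.

We always have $\|f_\Pi\|\lesssim p^k$. Lemma 1 with $v=d\log^2p$ gives $\|f_\Pi\|\lesssim(p/d)^{k/2}\log^kp$ except with probability $O(e^{-\log^2p})$. Put $L:=(p/d)^{k/2}\log^{3k+1}p$. By the hypercontractive tail bound for polynomials of degree $2k$, $\mathbb P\{|f_\Pi(X)|>L\}$ decays faster than any power of $p$. Hence $\mathbb E\|f_\Pi-L\tau(f_\Pi/L)\|^2\to0$.

Let $V_1,\dots,V_B$ be independent and uniform on $[-L,L]$, and let the $b$th vote be $\xi_b:=\operatorname{sgn}(f_{\Pi_b}-V_b)$. Its mean over $V_b$ is $\tau(f_{\Pi_b}/L)$, so
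$$
\mathbb E\Big\|\frac LB\sum_b\xi_b-Q\Big\|^2\le\frac{L^2}B+o(1)\to0 .
$$
The same holds for $B^{-1}\sum_bf_{\Pi_b}$. By (1), the sign of either score agrees with that of $Q$ outside a set of Gaussian measure $o_P(1)$. Assumption 1 completes the proof. $\square$

*Proof of Corollary 2.* Clearly $R_k\le\bar R_k$. Apply (3) with $\Pi=A^{*T}A^*$. Each $Q\in\mathcal Q_k$ is then within $O(p^{-1/2}\|Q\|)$ of a polynomial that has degree at most $k$ in $A^*x$ when $x-\Pi x$ is held fixed. Conditioning on $X-\Pi X$ shows that thresholding this polynomial gives error at least $\bar R_k$. Thus (1) yields $R_k\ge\bar R_k-o(1)$.

The error is continuous on the unit sphere of polynomials of degree at most $k$ in $s$ variables, so $\bar R_k$ is attained. The second assertion now follows from Theorems 1 and 2. $\square$

### 6.3. Proofs of the auxiliary results

*Proof of Lemma 1.* We may assume that $v/p$ is small, since $\|P\circ\Pi\|\le\|P\|$. Let $\Pi$ project onto the row space of a standard Gaussian matrix $A$ with $d'$ rows. Its singular values are at least $p^{1/2}/2$ with probability at least $1-e^{-2v}$ (Vershynin, 2012).

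Suppose that $P$ is harmonic, so that its coefficient tensor $f$ is traceless. Write $A=j^{-1/2}\sum_{i=1}^jA^{(i)}$, with the $A^{(i)}$ independent copies of $A$. The differences $A^{(i)}-j^{-1/2}A$ are independent of $A$, and by Isserlis' formula every expectation involving them is a sum of terms containing a trace of $f$. Therefore
$$
\mathbb E\{(A^{(1)}\otimes\dots\otimes A^{(j)})f\mid A\}=j^{-j/2}A^{\otimes j}f .
$$
For a fixed Hilbert–Schmidt operator $M$, Gaussian concentration bounds the $L^{2v}$ norm of $\|AM\|_{\mathrm{HS}}$ by $O(v^{1/2})\|M\|_{\mathrm{HS}}$. Applying this $j$ times and using Jensen's inequality, the $L^{2v}$ norm of $\|A^{\otimes j}f\|$ is $O(v^{j/2})\|f\|$. Markov's inequality gives the first claim.

In general, apply the first claim to each harmonic factor in (2). The $l$th component is contracted by a factor $O\{(v/p)^{(j-l)/2}\}$, and $l\le j/2$. $\square$

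*Proof of Proposition 1.* It suffices to treat each fixed $J$, and then let $J$ increase slowly. Union bounds over $O(N^J)$ events are harmless because $\log N=o(\nu)$. Implied constants are absorbed by the ratio $\rho/\rho_0=\log p$.

The standard bound on the norm of a Gaussian matrix gives $\|\Pi_b\Pi_{b'}\|\lesssim\rho_0$ except with probability $e^{-\nu}$, which proves (G1).

The map $Y\mapsto Y(\partial)w_{[n]}$ is given by pairing with a fixed vector-valued harmonic polynomial of norm $O(1)$. So (G3) follows from Lemma 1 with $v=\nu$.

The first part of (G4) follows from the Gaussian Poincaré inequality and Lemma 1 with $j=1$, which gives $\mathbb E|\Pi_T\nabla w^{\le D}|^2\lesssim\rho_0^2$. For the second part, on tensors of order $n>D$ the projection in question is bounded above, as a quadratic form, by
$$
\rho_0^{-D'}\{\Pi_T+\rho_0(I-\Pi_T)\}^{\otimes n}\preceq\rho_0^{-D'}(\Pi_T+\rho_0I)^{\otimes D}\otimes I^{\otimes(n-D)} .
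$$
Expand the $D$th power. For each $i\le D$, regard the normalised coefficient tensors of $w^{>D}$ together as one symmetric $i$-tensor $f$, of norm at most one, with values in a Hilbert space. Lemma 1 gives $\|\Pi_T^{\otimes i}f\|^2\lesssim\rho_0^i$. The total is therefore $O(\rho_0^{D-D'})$.

It remains to prove (G2), for which the case $j=0$ is trivial. We use a recursion on the size of the index set, as in Guédon et al. (2017). A covering net would be too large when $d$ grows, so we replace it by a subsampling argument.

Let $\Gamma_I$ be the linear map $(P_b)_{b\in I}\mapsto h\sum_{b\in I}P_b$. Note that $\Gamma_b^*Y=Y\circ\Pi_b$ for harmonic $Y$. By (2),
$$
\langle hP,hP'\rangle=\langle P,P'\rangle-\sum_{l\ge1}c_l^{-1}\langle h\Delta^lP,h\Delta^lP'\rangle .
$$
Induction on $j$ then gives
$$
\|\Gamma_b^*\Gamma_{b'}\|\lesssim\rho_0^j\quad(b\ne b'),\qquad1-O(\rho_0^2)\preceq\Gamma_b^*\Gamma_b\preceq1.\tag{10}
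$$
For $n\le B$, let $\Lambda_n:=\max_{|I|\le n}\|\Gamma_I\|$. Let $\Theta_n$ be the maximum of $\|\Gamma_I^*\Gamma_{I'}\|$ over disjoint sets of size at most $n$.

For disjoint $I_0,I'$ of size at most $n$, choose measurably a unit vector $v(I_0,I')$ that maximises $\|\Gamma_{I_0}^*\Gamma_{I'}v\|$. The polynomial $Y=\Gamma_{I'}v(I_0,I')$ depends only on the subspaces indexed by $I_0\cup I'$. Call $b\notin I_0\cup I'$ *exceptional* if $Y\circ\Pi_b$ violates the harmonic bound of Lemma 1 at level $\nu$. These events are conditionally independent. So, except with probability
$$
\sum_{n\ge1}(N+1)^{3n}e^{-\nu n/4}\le e^{-\nu/5},
$$
there are at most $n/4$ exceptional indices for every $n$, $I_0$ and $I'$.

Now take disjoint $I,I'$ of size at most $n$. Put $\Xi_b:=\Gamma_{I'}^*\Gamma_b\Gamma_b^*\Gamma_{I'}$ and $\Xi:=\sum_{b\in I}\Xi_b$. These matrices have dimension $p^{O(1)}$, and $\|\Xi_b\|\lesssim n\rho_0^{2j}$ by (10). The matrix Khintchine inequality (Tropp, 2012) provides signs such that
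$$
\Big\|\sum_{b\in I}\pm\Xi_b\Big\|\lesssim\Big(\Big\|\sum_{b\in I}\Xi_b^2\Big\|\log p\Big)^{1/2}\lesssim(n\rho_0^{2j}\|\Xi\|\log p)^{1/2}=:\zeta .
$$
Let $I_0$ be the smaller of the two sign classes, so that $|I_0|\le n/2$ and $\|\Xi-2\sum_{b\in I_0}\Xi_b\|\lesssim\zeta$. Then $v=v(I_0,I')$ satisfies $\langle v,\Xi v\rangle\ge\|\Xi\|-O(\zeta)$, which implies that
$$
\|\Gamma_I^*\Gamma_{I'}\|\le\|\Gamma_I^*\Gamma_{I'}v\|+O\{\rho_0^j(n\log p)^{1/2}\}.
$$
Let $I_1$ consist of $I_0$ and the exceptional indices in $I$. Then $|I_1|\le3n/4$, and
$$
\|\Gamma_I^*\Gamma_{I'}v\|\le\|\Gamma_{I_1}^*\Gamma_{I'}\|+O(n^{1/2}\rho_0^j\Lambda_n).
$$
Repeating the argument with the two sets interchanged gives
$$
\Theta_n\le\Theta_{\lfloor3n/4\rfloor}+O\{n^{1/2}\rho_0^j(\Lambda_n+\log^{1/2}p)\}.
$$
Since $\Theta_0=0$, summing a geometric series yields $\Theta_n\lesssim n^{1/2}\rho_0^j(\Lambda_n+\log^{1/2}p)$.

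Averaging over random bisections of $I$ shows that the off-diagonal part of $\Gamma_I^*\Gamma_I$ has norm at most $4\Theta_{|I|}$. Hence $\Lambda_n^2\le1+4\Theta_n$, and so $\Lambda_n\le1+n^{1/2}\rho^j$ for large $p$. If $j>k$, it follows that $\Theta_B\to0$, and (10) gives the lower bound. $\square$

The next lemma shows that functions of high rank behave as if they were independent, even though there are far more of them than there are dimensions.

**Lemma 2.** *Let $G_1,\dots,G_B$ be jointly Gaussian standard vectors whose cross-covariances have norm at most $\rho$, where $B\rho^r\to0$. Let $W_b$ and $u_b$ be real functions of $G_b$, with $u_b$ of rank $r$. Suppose that the numbers $\sigma_b:=\|u_b\|^2+\mathbb P(W_b\ne u_b)$ have sum at most a constant $K$. Let $V_b\in(-\pi,\pi]$ be congruent to $W_b$ modulo $2\pi$. Then:*

*(a) $\limsup\mathbb E(\sum_bV_b)^{2n}\le C_K(2n)!\,4^{-2n}$ for every $n$;*

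*(b) $\mathbb E\exp(i\sum_bW_b)-\prod_b\mathbb E\exp(iW_b)\to0$;*

*(c) if $z_b\in[0,1]$ are functions of $G_b$ with $\sum_b\mathbb Ez_b\le K$, then the sum of $\mathbb E(z_{b_1}\cdots z_{b_n})$ over distinct $b_1,\dots,b_n$ is at most $K^n+o(1)$.*

*Proof.* We have $V_b=u_b$ outside an event of probability at most $\sigma_b$. With $a:=1+1/(2r)$, it follows that
$$
|\mathbb EV_b|+\mathbb EV_b^2+\mathbb E|V_b-u_b|^a\lesssim\sigma_b .
$$
Fix $n\ge2$ and put $\theta:=(n\rho)^{1/2}$. Any $n$ of the vectors can be represented as $G_b=\theta G_b'+(1-\theta^2)^{1/2}\xi_b$. Here the $\xi_b$ are independent standard Gaussian vectors, independent of the jointly Gaussian standard vectors $G_b'$. This is possible because the required cross-covariances of the $G_b'$ have norm at most $1/n$. Integrating out the $\xi_b$ and using Hölder's inequality gives, for at most $n$ distinct indices,
$$
\Big|\mathbb E\prod_b\phi_b-\prod_b\mathbb E\phi_b\Big|\le\prod_b\{|\mathbb E\phi_b|+\beta(\phi_b)\}-\prod_b|\mathbb E\phi_b|,\tag{11}
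$$
where $\beta(\phi):=\|U_\theta\phi-\mathbb E\phi\|_n$.

Factor $U_\theta$ as a map from $L^a$ to $L^2$, followed by a contraction of $L^2$, followed by a map from $L^2$ to $L^n$. This shows that $\beta(\phi)\lesssim\theta\|\phi\|_a$ and $\beta(u_b)\lesssim\theta^r\|u_b\|$. For each $l\ge1$, therefore,
$$
\sum_b\beta(V_b^l)\lesssim\rho^{r/2}\sum_b\sigma_b^{1/2}+\rho^{1/2}\sum_b\sigma_b^{1/a}\lesssim(B\rho^r)^{1/2}+(B\rho^r)^{1/(2r)}\to0,
$$
while $\sum_b|\mathbb EV_b^l|$ is bounded. In the same way $\sum_b\beta(z_b)\to0$, so summing (11) proves (c).

Expanding powers and summing (11) also shows that each moment of $\sum_bV_b$ differs by $o(1)$ from that of a sum $\tilde V$ of independent copies of the $V_b$. Since $\mathbb Ee^{\pm4V_b}\le1+O(\sigma_b)$, we have $\mathbb Ee^{4|\tilde V|}\le C_K$. This proves (a), and Taylor expansion of the exponential then proves (b). $\square$

For independent standard Gaussian vectors $X_{i,0},X_{i,1}$, $1\le i\le r$, and $\alpha\in\{0,1\}^r$, put
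$$
X^\alpha:=r^{-1/2}\sum_{i=1}^rX_{i,\alpha_i},\qquad\Box f:=\sum_\alpha(-1)^{\alpha_1+\dots+\alpha_r}f(X^\alpha).
$$
The operator $\Box$ annihilates polynomials of degree less than $r$. The following converse is a dimension-free low-degree test. Arora et al. (2022) give related tests, by a different method.

**Lemma 3.** *For every measurable $f:\mathbb R^d\to\mathbb R$, we have $c_r\mathcal D(f)\le\mathbb E\tau(\Box f)^2\le4^r\mathcal D(f)$, where $c_r>0$ depends only on $r$.*

*Proof.* The upper bound holds because $|\tau|$ is subadditive. For the lower bound, suppose first that $0<\mathcal D(f)\le\delta_0$, where $\delta_0=\delta_0(r)$ is small. Write $f=q+e$, where $\deg q<r$ and $g:=\tau(e)$ satisfies $\delta:=\|g\|^2\le2\mathcal D(f)$.

If $|e|>1$, then $|g^{\ge r}|\ge1/2$ or $|g^{<r}|\ge1/2$. Therefore
$$
\mathcal D(f)\le\mathbb E\tau(e-g^{<r})^2\le\|g^{\ge r}\|^2+\mathbb P(|e|>1)\le5\|g^{\ge r}\|^2+16\|g^{<r}\|_4^4 .
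$$
The last term is $O(\delta^2)$, so $\|g^{\ge r}\|^2\gtrsim\delta$.

On Hermite polynomials of degree $n$, the operator $\Box$ multiplies the squared norm by $2^r\sum_{i=0}^r(-1)^i\binom ri(1-i/r)^n$. The sum is the probability that $n$ balls thrown at random occupy all of $r$ boxes, which is at least $r!/r^r$ for $n\ge r$. Different degrees remain orthogonal, so $\|\Box g\|\gtrsim\delta^{1/2}$.

For any $2^r$ real numbers,
$$
\Big|\tau\Big(\sum_\alpha t_\alpha\Big)-\sum_\alpha\tau(t_\alpha)\Big|\le3\cdot2^r\sum_{\alpha\ne\alpha'}|\tau(t_\alpha)\tau(t_{\alpha'})| .
$$
Indeed, the left side vanishes if every $|t_\alpha|\le2^{-r}$. Otherwise, it is at most three times the sum of the $|\tau(t_\alpha)|$ with the largest omitted, and the largest exceeds $2^{-r}$.

Distinct vectors $X^\alpha,X^{\alpha'}$ have correlation at most $1-1/r$, so hypercontractivity gives $\mathbb E\{g(X^\alpha)^2g(X^{\alpha'})^2\}\le\delta^{2r/(2r-1)}$. Thus $\|\tau(\Box f)-\Box g\|\lesssim\delta^{r/(2r-1)}$. The exponent exceeds $1/2$, which proves the lower bound when $\delta_0$ is small.

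If $\mathcal D(f)>\delta_0$, choose $t<1$ with $\mathcal D(tf)=\delta_0$, using the continuity noted in Step 2. Then $\mathbb E\tau(\Box f)^2\ge\mathbb E\tau(t\Box f)^2\gtrsim\delta_0$, while $\mathcal D(f)\le1$. $\square$

*Proof of Proposition 2.* We use the decoupling device of Costello et al. (2006). Let $F=\sum_bf_b$. By $r$ applications of the Cauchy–Schwarz inequality,
$$
\mathbb P(|F|\le1)^{2^r}\le\mathbb P\{|F(X^\alpha)|\le1\text{ for all }\alpha\}\le\mathbb P\Big(\Big|\sum_b\Box f_b\Big|\le2^r\Big).
$$
Interchanging $X_{i,0}$ and $X_{i,1}$ changes the sign of $\tau(\Box f_b)$. A monomial of degree less than $r$ omits one of the $r$ pairs, so $\tau(\Box f_b)$ has rank $r$. By Lemma 3, $\sum_b\mathbb E\tau(\Box f_b)^2$ lies between $c_rL$ and $4^rL$.

Apply Lemma 2(b) with $W_b=t\Box f_b$ and $u_b=t\tau(\Box f_b)$. For each $t$, the characteristic function of $\sum_b\Box f_b$ differs by $o(1)$ from that of a sum $\tilde S$ of independent copies $\xi_b$ of its terms. Let $\phi$ be a multiple of a Fejér kernel that is at least one on $[-2^r,2^r]$. Its Fourier transform is integrable and $\phi(x)=O(x^{-2})$. Hence
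$$
\mathbb E\phi\Big(\sum_b\Box f_b\Big)=\mathbb E\phi(\tilde S)+o(1)\le C_r\sup_x\mathbb P(x\le\tilde S\le x+1)+o(1).
$$
Esseen's (1968) form of the Kolmogorov–Rogozin inequality bounds the supremum by an absolute constant times $\{\sum_b\mathbb E\tau(\xi_b-\xi_b')^2\}^{-1/2}$, where $\xi_b'$ is an independent copy of $\xi_b$. Since $\xi_b$ is symmetric, $\mathbb E\tau(\xi_b-\xi_b')^2\ge\mathbb E\tau(\xi_b)^2/2$. The result follows. $\square$

*Proof of Proposition 3.* It suffices to prove that the left side is at most $o(1)$ along any sequence with $p\to\infty$ and $\max_b\sigma_b\to0$.

*Decomposition of $F$.* For $j>k$, let ${:}P_{b,j}{:}$ be the part of $g_b$ of degree $j$. Put $P_j:=\sum_bP_{b,j}$ and $S_j:={:}hP_j{:}$. By (G2),
$$
\|h\Delta^lP_j\|\lesssim d^{l/2}(1+B^{1/2}\rho^{j-2l}).\tag{12}
$$
So the $l$th component of $P_j$ in (2) has norm $O(\rho^l+B^{1/2}\rho^{j-l})$. For $l\ge1$, it either belongs to $\mathcal Q_k$, when $j-l\le k$, or tends to zero. The first case is impossible if $j\ge r$. Consequently, in $L^2$,
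$$
F=Q+S^\circ+Z+o(1),\qquad S^\circ:=\sum_{k<j<r}S_j,\qquad Z:=\sum_bu_b,
$$
where $u_b:=g_b^{\ge r}$ and $Q$ is the orthogonal projection of $F$ onto $\mathcal Q_k$. All three terms are bounded in $L^2$. For each fixed $j\ge r$, the part of $Z$ of degree $j$ is $S_j+o(1)$.

We shall prove that, for all real $t_0,t_1,t_2$,
$$
\mathbb E\big[we^{it_0Q}e^{it_1(S^\circ+Z)+it_2M}\big]-\mathbb E\big[we^{it_0Q}\big]\,\mathbb E\big[e^{it_1(S^\circ+Z)+it_2M}\big]\to0.\tag{13}
$$
The variables involved are tight, $w$ is bounded, $H$ is Lipschitz and $M$ is integer-valued. By the continuity theorem along subsequences, (13) therefore lets us replace $(S^\circ+Z,M)$ in $\mathbb E[wH(F)\mathbb 1\{M=0\}]$ by a copy that is independent of $X$, at a cost of $o(1)$. For each constant $z$, the definition of $H$ gives $\mathbb E\{wH(Q+z)\}\le\operatorname{opt}(w)$. So (13) implies the proposition.

Put $\Psi:=e^{it_0Q+it_1S^\circ}$, which has bounded energy. Put $\Phi:=\prod_b\phi_b$, where $\phi_b:=e^{it_1u_b+it_2\chi_b}$. The first expectation in (13) is $\mathbb E(w\Psi\Phi)$.

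*(i) The high-degree part of $w$ is negligible.* By Lemma 2(a), $\Phi$ can be approximated in $L^2$, to any fixed accuracy, by a polynomial of fixed degree $n$ in $\sum_bV_b$. Every moment of this polynomial stays bounded. Also, $\Psi$ is close to $U_\theta\Psi$ in $L^4$ when $\theta$ is near one. By hypercontractivity, the Hermite series of $U_\theta\Psi$ converges uniformly in $L^a$ for some $a>2$.

By Hölder's inequality, $\Psi\Phi$ can thus be approximated in $L^2$ by a sum of $O(B^n)$ terms of bounded norm. Each term is a polynomial of fixed degree $D'$ times a function of $\Pi_Tx$, with $|T|\le n$. By (G4), the inner product of this sum with $w^{>D}$ is $O(B^n\rho^{(D-D')/2})$, which tends to zero when $D\ge D'+2rn$. Hence
$$
\lim_{D\to\infty}\limsup|\mathbb E(w^{>D}\Psi\Phi)|=0 .
$$
The same is true of $\mathbb E(w^{>D}e^{it_0Q})$, because $e^{it_0Q}$ has bounded energy.

*(ii) Smoothing $\Phi$.* For fixed $\theta\in(0,1)$, we claim that
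$$
\|U_\theta\Phi-c\,e^{it_1U_\theta Z}\|\to0,\qquad c:=\mathbb E(U_\theta\Phi\cdot e^{-it_1U_\theta Z}).\tag{14}
$$
The squared norm equals $\|U_\theta\Phi\|^2-|c|^2$. Both $\|U_\theta\Phi\|^2$ and $c$ are expectations over two correlated copies of $X$. Lemma 2(b) applies to each, with $G_b=(\Pi_bX,\Pi_bX')$ for an independent copy $X'$ of $X$. So both factorise over $b$, up to $o(1)$. As all the factors have modulus at most one, the squared norm is at most
$$
\sum_b\min_{z\in\mathbb C}\|U_\theta\phi_b-ze^{it_1U_\theta u_b}\|^2+o(1).
$$
Take $z=1$, and write $\phi_b=1+it_1u_b+\zeta_b$, where $|\zeta_b|\lesssim\min(u_b^2,|u_b|)+\chi_b$. Hypercontractivity gives
$$
\|U_\theta\zeta_b\|^2\le\|\zeta_b\|_{1+\theta^2}^2\lesssim\sigma_b^{2/(1+\theta^2)} .
$$
For some $a=a(\theta)\in(2,4]$, it also gives
$$
\|e^{it_1U_\theta u_b}-1-it_1U_\theta u_b\|^2\lesssim\mathbb E|U_\theta u_b|^a\le\sigma_b^{a/2}.
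$$
Both exponents exceed one, so (14) follows from $\max_b\sigma_b\to0$.

*(iii) The polynomials $S_j$ behave like independent noise.* Let $Y,Y'$ be homogeneous polynomials of norm at most one, with positive degrees $i$ and $j-i$. We claim that, uniformly,
$$
\langle hP_j,YY'\rangle\to0.\tag{15}
$$
Since $hP_j$ is orthogonal to multiples of $|x|^2$, we may take $Y$ and $Y'$ to be harmonic. Then $\Delta^l(YY')$ is a multiple of a contraction of their coefficient tensors, and has norm $O(1)$. By (2) and (12), replacing $hP_j$ by $P_j$ in (15) costs $O(\rho^2+B^{1/2}\rho^j)$.

Let $s_b:=\|Y\circ\Pi_b\|$ and $s_b':=\|Y'\circ\Pi_b\|$. The dual form of (G2) is $\sum_{b\in I}s_b^2\le2+2|I|\rho^{2i}$. Applied to $I=\{b:s_b>2\rho^i\}$, it shows that $s_b\le\alpha_b+2\rho^i$ with $\sum_b\alpha_b^2\le4$. The same holds for $s_b'$, with exponent $j-i$. Hence
$$
|\langle P_j,YY'\rangle|\lesssim\sum_b\sigma_b^{1/2}s_bs_b'\lesssim\max_b\sigma_b^{1/2}+\rho+B^{1/2}\rho^j\to0,
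$$
which proves (15).

For $P\in\mathcal P_n(E)$, the product formula expresses $\nabla S_j\cdot\nabla{:}P{:}$ as a finite linear combination of Hermite polynomials whose coefficient tensors are contractions of those of $hP_j$ and $P$ (Nourdin and Peccati, 2012, Chapter 2). The contractions are over $i$ indices, with $1\le i\le\min(j,n)$. By (15), those with $i<j$ are $o(\|P\|)$. The one with $i=j$ is a multiple of $(hP_j)(\partial)P$, and there are three cases to consider.

- For $P=w_{[n]}$, it is $O(B^{1/2}\rho^j)$ by (G3).
- For $P=|x|^{2l}Y$ with $l+\deg Y\le k<j$, it vanishes. Indeed, two of the $j$ derivatives must fall on the same factor $|x|^2$, which produces a trace of $hP_j$.
- For $P=hP_n$, it tends to zero by (15) if $n>j$, and is constant if $n=j$.

Let $S=\sum_ja_jS_j$ be a fixed finite linear combination, and put $\tilde S:=\sum_ja_jS_j/j$ and $G:=w^{\le D}e^{it_0Q}$. We have shown that $\nabla\tilde S\cdot\nabla G\to0$ in $L^1$ and that $\nabla\tilde S\cdot\nabla S-\|S\|^2\to0$ in $L^2$. Following Nualart and Ortiz-Latorre (2008), we differentiate $\varphi(t):=\mathbb E(Ge^{itS})$ and integrate by parts:
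$$
\varphi'(t)=i\,\mathbb E\{\nabla\tilde S\cdot\nabla(Ge^{itS})\}=-t\|S\|^2\varphi(t)+o(1),
$$
locally uniformly in $t$. Therefore
$$
\mathbb E(Ge^{it_1S})=e^{-t_1^2\|S\|^2/2}\,\mathbb EG+o(1).\tag{16}
$$

*Conclusion.* Choose $D$ large, and use (i) to replace $w$ by $w^{\le D}$. Since $w^{\le D}\Psi$ has bounded energy and $U_\theta$ is self-adjoint, we may next replace $\Phi$ by $U_\theta\Phi$, with $\theta$ close to one. Apply (14), and then truncate $U_\theta Z$ at a large degree $D''$, which costs $O(\theta^{D''})$. With $S:=S^\circ+\sum_{r\le j\le D''}\theta^jS_j$, (16) and (i) show that
$$
\limsup\Big|\mathbb E(w\Psi\Phi)-c\,e^{-t_1^2\|S\|^2/2}\,\mathbb E(we^{it_0Q})\Big|
$$
can be made arbitrarily small. The factor $c\,e^{-t_1^2\|S\|^2/2}$ involves neither $w$ nor $t_0$. The same argument with $w=1$ and $t_0=0$ identifies it, to the same accuracy, with the last expectation in (13). This proves (13). $\square$
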